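# On the global convergence region of multi-point Newton methods with a frozen derivative for complex polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$-step Newton method with a frozen derivative has order $k+1$, and a higher order is commonly expected to cost a smaller convergence region. We determine how the region behaves far from the roots of a complex polynomial in one variable, of degree $d\ge2$. The starting points that fail to converge to a root have upper logarithmic density at infinity at most $Cd^4/\log k$, for every $k\geq2$ and every such polynomial. A quintic shows that the rate $1/\log k$ is sharp. If the derivative is never renewed, then $2d-1$ fixed starting points find all roots of all polynomials of degree $d$ with roots in the closed unit disk, and no $2d-2$ points do. On the same class, a variant with a shifted derivative approximates every root to accuracy $\varepsilon$ from $4d$ fixed points, in $O(d\log(1/\varepsilon))$ cycles per point.

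**AMS Subject Classification:** 65H04, 37F10, 37F75, 30C15.

**Key Words:** Multi-point iterative methods; frozen derivative; center condition; global convergence; universal starting points.

## 1 Introduction

Let $f$ be a complex polynomial of degree $d\ge2$, and put $m=d-1$. We write $U(z,r)$ for the open disk with center $z$ and radius $r$, and $\mathcal P_d$ for the set of monic polynomials of degree $d$ with all roots in $\bar U(0,1)$. Multiple roots are allowed. Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ are positive and absolute.

The equation
$$f(x)=0 \tag{1.1}$$
is usually solved by Newton's method, which needs a new derivative at each step. The multi-point method of Traub [19] and Shamanskii [18] keeps the derivative for $k$ steps:
$$\begin{aligned} v_n^{(0)}&=u_n,\\ v_n^{(i+1)}&=v_n^{(i)}-f'(u_n)^{-1}f(v_n^{(i)}),\qquad i=0,\dots,k-1,\\ u_{n+1}&=v_n^{(k)}=:S_k(u_n).\end{aligned} \tag{1.2}$$
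Its order at a simple root is at least $k+1$. The case $k=\infty$ is the chord method
$$v_{i+1}=v_i-f'(v_0)^{-1}f(v_i). \tag{1.3}$$
These methods commute with affine changes of variable and are unchanged when $f$ is multiplied by a constant. We may therefore assume $f\in\mathcal P_d$.

Argyros and George [1] studied (1.2) in Banach spaces. They start from the observation that convergence regions tend to shrink as the order grows, and they counter this with center-Lipschitz conditions on restricted regions. Results of that kind concern points close to a solution. They leave open what happens to the whole convergence region as $k$ grows.

Some failure is unavoidable. For example, take
$$f(x)=3x^5-10x^3+23x. \tag{1.4}$$
Then $f(\pm1)=\pm16$, $f'(\pm1)=8$ and $f''(\pm1)=0$. For every $k$, all orbits of (1.2) that start near $\pm1$ are trapped there. More generally, McMullen [16] proved that no purely iterative rational algorithm is generally convergent in degree $d\ge4$.

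A starting point chosen with no knowledge of the roots has no preferred scale. We therefore measure a Borel set $E\subset\mathbb C$ by its upper logarithmic density at infinity,
$$\operatorname{dens}E=\limsup_{R\to\infty}\frac1{2\pi\log R}\int_{E\cap\{1<|x|<R\}}\frac{dA(x)}{|x|^2}.$$
This quantity is affinely invariant, and $\operatorname{dens}\mathbb C=1$. We prove three results.

1. For every $f$ of degree $d\ge2$ and every $k\ge2$, method (1.2) converges to a root outside a set of density at most $Cd^4/\log k$. Every root attracts a sector of opening $\pi/(d-1)$, apart from that set (Theorem 4.4). The dependence on $k$ is sharp for $d=5$ (Example 5.1).
2. The smallest set of starting points from which (1.3) finds every root of every $f\in\mathcal P_d$ has exactly $2d-1$ elements (Theorem 3.2 and Example 5.2).
3. If a fading multiple of $f'(u_0)$ is added to the derivative in (1.2), then $4d$ fixed points find all roots of every $f\in\mathcal P_d$, at an explicit geometric rate (Theorem 3.3).

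The reason behind all three is that a frozen derivative turns the iteration into Euler's method for $\dot z=-f(z)$ along a fixed ray in complex time. A distant starting point then follows a trajectory coming from infinity, and in all but finitely many directions this trajectory ends at a root.

Section 2 establishes a center condition on a region joining each root to infinity. Section 3 follows the iteration through this region, and Section 4 treats general starting points. The examples that show sharpness are in Section 5.

## 2 Local convergence

Throughout, $f\in\mathcal P_d$. We use the estimates of Koebe and Bieberbach [9]: if $h$ is univalent on $U(z,r)$ and $z'\in U(z,r)$, then
$$h(U(z,r))\supset U\Big(h(z),\frac{r|h'(z)|}4\Big),\qquad \Big|\frac{h''(z)}{h'(z)}\Big|\le\frac4r,\qquad |h(z')-h(z)|\le\frac{|h'(z)||z'-z|}{(1-|z'-z|/r)^2}. \tag{2.1}$$

For $|z|>1$ define $T(z)=\int_z^\infty d\zeta/f(\zeta)$, integrating radially. This function is holomorphic and $T'=-1/f$.

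**LEMMA 2.1** *Let $|z|=r\ge3$. Define $e_1,e_2$ by $mT(z)f(z)/z=1+e_1$ and $zf'(z)/f(z)=d(1+e_2)$. Then*
$$|e_1|\le\frac{r+1}{r(r-1)},\qquad |e_2|\le\frac1{r-1}.$$
*Moreover,*
$$Tf'=\frac dm(1+e_1)(1+e_2),\qquad \frac{d\log T}{d\log z}=-\frac m{1+e_1}, \tag{2.2}$$
*and $\frac12\le mr^m|T(z)|\le2$ when $r\ge3d$.*

**Proof.** Put $L(z)=zf'(z)/f(z)=\sum_\gamma(1-\gamma/z)^{-1}$, where $\gamma$ runs over the roots with multiplicity. For $s\ge1$,
$$|L(sz)-d|\le\frac d{s(r-1)},\qquad \operatorname{Re}L(sz)\ge\frac{dr}{r+1}.$$
The first inequality bounds $e_2$. The second gives $|f(sz)|\ge s^{dr/(r+1)}|f(z)|$. Integrating $(z/f)'=(1-L)/f$, we get
$$\Big|\frac z{f(z)}-mT(z)\Big|=\Big|\int_z^\infty\frac{L-d}{f}\,d\zeta\Big|\le\Big|\frac z{f(z)}\Big|\,\frac d{r-1}\int_1^\infty s^{-1-dr/(r+1)}ds,$$
which bounds $e_1$. The identities (2.2) are immediate. For $r\ge3d$, use $|e_1|\le7/30$ and $2/3\le|f(z)|/r^d\le e^{1/3}$. □

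Since $T$ has a zero of order $m$ at infinity, it has an inverse
$$\psi(t)=(mt)^{-1/m}(1+o(1)),$$
defined for small $t\ne0$, where $\arg t$ is taken modulo $2\pi m$. This function solves
$$\psi'=-f(\psi). \tag{2.3}$$
By uniqueness of solutions, no continuation of $\psi$ takes a root as a value. Hence $\psi'\ne0$.

Call a direction $\theta$ *regular* if $\psi$ continues analytically along the whole ray $\arg t=\theta$. If an open interval of length at most $\pi$ consists of regular directions, then $\psi$ is holomorphic on the corresponding sector. We regard this sector as a convex subset of the plane.

For $|x|\ge3$, let $\vartheta(x)$ be the continuous determination of $\arg T(x)$ modulo $2\pi m$ with $\vartheta(x)+m\arg x\to0$ as $x\to\infty$. Follow the solution of (2.3) through $x$ while $t$ moves radially from $T(x)$ to $0$. By (2.2), its modulus increases to infinity. Therefore
$$x=\psi(t)\quad\text{for }t=T(x),\ \arg t=\vartheta(x). \tag{2.4}$$

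**LEMMA 2.2** *There is a $2\pi$-periodic set $\Theta\subset\mathbb R$, with at most $2^d$ points in each period, outside which every direction is regular.*

**Proof.** Let $\Theta$ consist of the arguments of the nonzero numbers $2\pi i\sum_{\gamma\in J}\operatorname{Res}(1/f,\gamma)$, where $J$ is a set of roots.

Suppose that the continuation along a ray stops at $t_1$. Solutions starting in a bounded set exist on disks of a fixed radius, so $\psi(t)\to\infty$ as $t\to t_1$. The trajectory is not periodic, so together with $\infty$ it forms a piecewise analytic Jordan curve. The form $dz/f$ is holomorphic at infinity. The residue theorem therefore shows that $t_1=-\int dz/f$ is one of the numbers above. □

**LEMMA 2.3** *Let $\alpha$ be a simple root and $a=f'(\alpha)$.*

*(a) There is a univalent function $\Psi$ on $U(0,1)$ with $\Psi(0)=\alpha$ and $a\zeta\Psi'(\zeta)=f(\Psi(\zeta))$, and a direction $\theta_\alpha$ with $ae^{i\theta_\alpha}>0$, such that*
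$$\psi(t)=\Psi(e^{-at})\qquad\text{for }|\arg t-\theta_\alpha|<\pi/2.$$
*The Taylor series of $\Psi$ has radius of convergence $1$.*

*(b) For every $k\ge1$, method (1.2) converges to $\alpha$ from every point $\Psi(\zeta)$ with $|\zeta|\le1/100$.*

**Proof.** (a) The function $\exp(a\int dz/f)$ is holomorphic near $\alpha$ and has a simple zero there. Let $\Psi$ be its inverse, extended to its disk of convergence. It satisfies the stated equation.

For $\zeta\neq0$, the function $s\mapsto\Psi(s\zeta)$ solves $as\,y'=f(y)$. By uniqueness, $\Psi(\zeta)$ is not a root. For the same reason, $\Psi(\zeta_1)=\Psi(\zeta_2)$ implies $\Psi(s\zeta_1)=\Psi(s\zeta_2)$ for $0<s\le1$, and hence $\zeta_1=\zeta_2$. Thus $\Psi$ is univalent. It is not affine, since $d\ge2$, so its radius of convergence is finite. Rescale this radius to $1$.

If $\Psi$ were bounded, the differential equation would continue it across the unit circle. After a rotation we therefore have $\zeta_j\to1$ with $\Psi(\zeta_j)\to\infty$. Put $t_j=T(\Psi(\zeta_j))$, so that $t_j\to0$.

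The function $T$ maps a punctured neighborhood $N$ of infinity properly onto a disk $0<|t|<2\rho$. Let $|t|<\rho$ and $\operatorname{Re}(at)>0$. For large $j$, the solution $\Psi(\zeta_je^{-at})$ of (2.3) stays in $N$ along $[0,t]$ and satisfies $T(\Psi(\zeta_je^{-at}))=t_j+t$. In the limit, $T(\Psi(e^{-at}))=t$. So $\Psi(e^{-at})$ is a branch of $\psi$.

(b) We have $f'(\Psi)=a(1+\zeta\Psi''/\Psi')$. By (2.1),
$$|f'(\Psi(\zeta))-a|\le\frac{4|a||\zeta|}{1-|\zeta|}. \tag{2.5}$$
Also by (2.1), the disk $U(\alpha,|\Psi'(0)|/84)$ contains $\Psi(\bar U(0,1/100))$ and lies in $\Psi(U(0,1/21))$. On this disk $|f'/a-1|\le1/5$. Every substep of (1.2) therefore at least halves the distance to $\alpha$. □

The next result needs no hypothesis on the multiplicity or the separation of the roots.

**THEOREM 2.4** *Let $\alpha$ be any root of $f\in\mathcal P_d$, and let $a=f'(\alpha)$. There is a direction $\theta_\alpha$ with $ae^{i\theta_\alpha}\ge0$ such that $\psi$ is holomorphic on the half-plane $H_\alpha=\{|\arg t-\theta_\alpha|<\pi/2\}$. For $t\in H_\alpha$ put*
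$$\delta(t)=\operatorname{Re}(te^{-i\theta_\alpha}),\qquad y(t)=\int_0^{\delta(t)}e^{|a|s}ds\ \ge\ \delta(t).$$
*Then*
$$|f'(\psi(t))-f'(\alpha)|\le\frac4{y(t)} \tag{2.6}$$
*and*
$$|\psi(t)-\alpha|\le4\Big(\frac2{d\,y(t)}\Big)^{1/m}. \tag{2.7}$$

**Proof.** First let $\alpha$ be simple, and put $\zeta=e^{-at}$. Then $y=(1-|\zeta|)/(|a||\zeta|)$, so (2.6) is (2.5).

The monic polynomial $(f'-a)/d$ has degree $m$. Its modulus is at most $4/(dy)$ on the curve $\Psi(s\zeta)$, $0\le s\le1$, which joins $\alpha$ to $\psi(t)$. Project the curve and the zeros of this polynomial orthogonally onto the line through these two points. We obtain a monic polynomial of degree $m$ with the same bound on a segment of length $\ell=|\psi(t)-\alpha|$. Chebyshev's inequality gives $2(\ell/4)^m\le4/(dy)$, which is (2.7).

For a multiple root, take $f_j\to f$ in $\mathcal P_d$ with simple roots $\alpha_j\to\alpha$. Pass to a subsequence on which $\theta_{\alpha_j}$ converges modulo $2\pi m$, and call the limit $\theta_\alpha$. By (2.7), the corresponding functions $\psi_j$ are locally bounded on $H_\alpha$. They converge to $\psi$ for small $t$, and hence throughout $H_\alpha$ by Vitali's theorem. Both inequalities pass to the limit. □

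**REMARK 2.5** (a) Inequality (2.6) is a center condition on a restricted region, in the spirit of [1]. Here it is a conclusion rather than a hypothesis, and the region $\psi(H_\alpha)$ is unbounded.

(b) The qualitative geometry of (2.3) is due to Douady, Estrada and Sentenac [8] and to Branner and Dias [3]. This includes the separatrices at infinity, the periods of homoclinic separatrices, and the half-planes given by center and sepal zones. Sectors around landing separatrices appear in Dias and Tan [7]. The projection argument for (2.7) is Pólya's.

## 3 Semi-local convergence

We first compare the frozen iteration with the flow (2.3). Let $c_1$ be a sufficiently small absolute constant. The conditions (A) are as follows.

(a1) $0<\omega\le1$, $\ 1\le\kappa\le2$ and $0<\varepsilon\le c_1\omega$.

(a2) $\tau\ne0$, and $\psi$ is holomorphic on $\tau W$, where $W=\{\xi:|\arg\xi|<\omega\}$.

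(a3) The function $g(\xi)=\tau f'(\psi(\tau\xi))$ satisfies $|g(\xi)-\kappa/\xi|\le\varepsilon$ for $\xi\in W$ with $|\xi|>1/2$.

(a4) $v_0=\psi(\tau\xi_0)$, where $|\xi_0-\kappa|\le\varepsilon$.

**LEMMA 3.1** *Under the conditions (A), the sequence $v_{i+1}=v_i-\tau f(v_i)$ satisfies $v_i=\psi(\tau\xi_i)$, where $\xi_i\in W$ and*
$$\frac{i+1}2\le|\xi_i|\le7(i+1),\qquad|\arg\xi_i|\le C\varepsilon\qquad(i\ge0).$$
*The points $\xi_i$ are obtained by lifting the polygon $v_0v_1v_2\cdots$.*

**Proof.** Put $v(s)=v_i-(s-i)\tau f(v_i)$ for $i\le s\le i+1$. Let $\xi(s)$ be the lift defined by $\psi(\tau\xi(s))=v(s)$ and $\xi(0)=\xi_0$. By (2.3),
$$\frac1{\xi'(s)}=\frac{f(v(s))}{f(v_i)}=1-\int_i^sg(\xi(p))\,dp. \tag{3.1}$$

Consider the maximal interval $[0,s_*)$ on which the lift exists in $W$ and $\operatorname{Re}\xi'\ge0.9$. On it,
$$\operatorname{Re}\xi(s)\ge(1-\varepsilon)(\kappa+0.9s)\quad\text{and}\quad\operatorname{Re}\xi(s)\ge0.9(1+s).$$
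For $c_1\le10^{-3}$, it follows that
$$\int_i^s|g|\,dp\le\varepsilon+\frac1{1-\varepsilon}\int_0^1\frac{2\,dp}{2+0.9p}<\frac56.$$
Since $\operatorname{Re}(\kappa/\xi)>0$, equation (3.1) gives
$$\tfrac16\le\operatorname{Re}(1/\xi')\le1+\varepsilon,\qquad|\xi'|\le6. \tag{3.2}$$

Let $Y(s)=\max_{[0,s]}|\operatorname{Im}\xi|$. For $i\le p\le s\le i+1$ we have $|\xi(p)|\ge0.45(1+s)$. Hence
$$|\operatorname{Im}(1/\xi'(s))|\le\varepsilon+\frac{10Y(s)}{(1+s)^2}. \tag{3.3}$$
As $|\operatorname{Im}\xi'|\le36|\operatorname{Im}(1/\xi')|$, we obtain
$$Y(s)\le36\varepsilon(1+s)+360\int_0^s\frac{Y(p)}{(1+p)^2}\,dp.$$
The kernel is integrable, so Gronwall's inequality gives $Y(s)\le C\varepsilon(1+s)$.

Thus $|\arg\xi|\le C\varepsilon$, and (3.3) is at most $C\varepsilon$. For small $c_1$, these bounds and (3.2) give $|\arg\xi|\le\omega/2$ and $\operatorname{Re}\xi'\ge0.95$. If $s_*$ were finite, the lift would stay in a compact subset of $W$ and would continue past $s_*$ with $\operatorname{Re}\xi'\ge0.9$. So $s_*=\infty$. The bounds on $|\xi_i|$ follow from $\operatorname{Re}\xi'\ge0.9$ and $|\xi'|\le6$. □

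**THEOREM 3.2** *There is an absolute constant $C_0$ with the following property. Let $d\ge2$ and $R\ge C_0d$, and take $2d-1$ equally spaced points on the circle $|x|=R$. For every $f\in\mathcal P_d$ and every root $\alpha$ of $f$, method (1.3) converges to $\alpha$ from at least one of these points.*

**Proof.** We take $C_0$ as large as the steps below require. As $x$ goes once around the circle, $\vartheta(x)$ decreases by $2\pi m$. By (2.2), its values at consecutive points differ by at most
$$\frac{2\pi m}{(2d-1)(1-\max|e_1|)}\le\pi\Big(1-\frac1{4d}\Big).$$
One of the points therefore satisfies $|\vartheta(x)-\theta_\alpha|\le\pi/2-\pi/(8d)$. For this point put
$$\tau=\frac1{f'(x)},\quad\xi_0=T(x)f'(x),\quad\kappa=\frac dm,\quad\omega=\frac1{8d},\quad\varepsilon=c_1\omega.$$

By (2.2), $\xi_0=\kappa+O(1/R)$. Together with (2.4), this gives (a4). It also shows that the sector $|\arg(t/\tau)|<2\omega$ lies in $H_\alpha$. Hence (a2) holds, and
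$$\delta(\tau\xi)\ge\omega|\tau\xi|/2\qquad(\xi\in W). \tag{3.4}$$

It remains to check (a3). We have $|f'(\alpha)|\le2^m$. By the Gauss–Lucas theorem, $|\tau|\le d^{-1}(R-1)^{-m}$. Thus $|\tau f'(\alpha)|\le2/R$. Put $M=20/(\omega\varepsilon)$. For $|\xi|\ge M$, (2.6) and (3.4) give
$$|g(\xi)-\kappa/\xi|\le\frac2R+\frac{10}{\omega|\xi|}\le\varepsilon.$$

Now let $1/2<|\xi|\le M$, and put $R_1=(R-1)(2M)^{-1/m}$. Since $M=O(d^2)$, we have $R_1\ge cR\ge3d$. Also $|\tau\xi|<1/(2mR_1^m)$. By the last assertion of Lemma 2.1, $\psi$ cannot reach the circle $|z|=R_1$ on the segment from $0$ to $\tau\xi$. So $z=\psi(\tau\xi)$ satisfies $|z|>R_1$ and $T(z)=\tau\xi$. By (2.2),
$$\xi g(\xi)=T(z)f'(z)=\kappa+O(1/R),$$
which completes the proof of (a3).

Lemma 3.1 and (3.4) now give $\delta(\tau\xi_i)\to\infty$. By (2.7), $v_i\to\alpha$. □

The chord method is slow from such points, because $|f'(v_0)|$ is large. The next result lets the influence of the first derivative value fade.

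**THEOREM 3.3** *Let $d\ge2$, $k\ge1$ and $q=(1+k/250)^{-1}$. In method (1.2), replace $f'(u_n)$ by*
$$f'(u_n)+\mu_n,\qquad\mu_n=100\,q^nf'(u_0).$$
*Take $4d$ equally spaced points on $|x|=10$. For every $f\in\mathcal P_d$ and every root $\alpha$ of $f$, one of these points $u_0$ generates a well defined sequence with*
$$|u_n-\alpha|\le200\,q^{n/(d-1)}\qquad(n\ge0). \tag{3.5}$$

**Proof.** On the circle, $|e_1|\le11/90$ and $|e_2|\le1/9$. By (2.2), consecutive values of $\vartheta$ differ by less than $1.8$. Choose $u_0$ with $|\vartheta(u_0)-\theta_\alpha|\le0.9$. Then $u_0=\psi(t_0)$ with $t_0=T(u_0)\in H_\alpha$. Since $|\arg(Tf')|<0.24$ on the circle,
$$|\arg(\mu_ne^{i\theta_\alpha})|\le1.14,\qquad y(t_0)|\mu_0|\ge100\cos(0.9)\cdot\tfrac{79}{90}\cdot\tfrac89>48.$$

We show by induction that $u_n=\psi(t_n)$ with $t_n\in H_\alpha$ and $y(t_n)|\mu_n|\ge48$. Put $a=f'(\alpha)$ and $\lambda=f'(u_n)+\mu_n$. By (2.6), $\operatorname{Re}(\lambda e^{i\theta_\alpha})>0$, so $\lambda\ne0$.

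Lift the polygon $v_n^{(0)}\cdots v_n^{(k)}$ by $\psi$, starting at $t_n$. Parametrize each edge by $s\in[0,1]$. As in (3.1), the lift $t(s)$ satisfies
$$\frac1{t'(s)}=\lambda-\int_0^sf'(\psi(t(p)))\,dp=\mu_n+(1-s)a+h(s).$$
As long as $y\ge y(t_n)$ along the lift, (2.6) gives $|h|\le8/y(t_n)\le|\mu_n|/6$. The number $\nu=(\mu_n+h)e^{i\theta_\alpha}$ then satisfies
$$|\arg\nu|<1.31,\qquad\tfrac56|\mu_n|\le|\nu|\le\tfrac76|\mu_n|.$$
Since $\cos1.31>1/4$ and $y|\nu|\ge1$, we get
$$\frac{dy}{ds}=(1+|a|y)\operatorname{Re}\frac1{\nu+(1-s)|a|}\ \ge\ \frac{1+|a|y}{4(|\nu|+|a|)}\ \ge\ \frac1{4|\nu|}\ >\ \frac1{5|\mu_n|}.$$

Thus $y$ increases. As $t'$ is bounded, the lift exists in $H_\alpha$ along all $k$ edges. At its endpoint $t_{n+1}$ we have $y|\mu_n|\ge48+k/5\ge48/q$, which completes the induction.

Finally, $|\mu_n|\le100\,q^nd\,11^m$. Inequality (2.7) gives $|u_n-\alpha|\le44(25/6)^{1/m}q^{n/m}$, which implies (3.5). □

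**REMARK 3.4** (a) For Newton's method, Hubbard, Schleicher and Sutherland [12] constructed a universal starting set of about $1.11\,d\log^2d$ points. Bollobás, Lackmann and Schleicher [2] gave a random set of $O(d(\log\log d)^2)$ points. They also expressed the belief that no deterministic set of size $o(d\log d)$ exists. For the frozen derivative, Theorem 3.2 gives a deterministic set of linear size, and Example 5.2 shows that its size is optimal.

(b) For $k=1$ and $0<\varepsilon\le1/2$, Theorem 3.3 approximates all roots to accuracy $\varepsilon$ with $O(d^2\log(1/\varepsilon))$ iterations, summed over all $4d$ orbits. It needs no deflation and no separation of the roots. For comparison, Schleicher's worst-case bound for the $d$ successful Newton orbits is $O(d^4\log^2d+d^3\log^2d\,|\log\varepsilon|)$ [17]. Our count refers to exact arithmetic, and we make no claim about the unsuccessful orbits.

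(c) The shifted iteration is a form of pseudo-transient continuation [13] with a complex time step. The path-lifting methods of [14, 15] follow inverse images of rays under $f$, which are different curves. Comparisons between orbits and trajectories of polynomial vector fields are familiar from parabolic bifurcation theory [4].

## 4 Global convergence

We now return to method (1.2) itself. The difficulty is that each renewal of the derivative may change the direction of the flow. We show that the direction is almost preserved, unless the renewal takes place near one of at most $d^2$ scales.

Fix $\theta$ and $0<\sigma\le1$ such that all directions in $(\theta-\sigma,\theta+\sigma)$ are regular. Put
$$V=\{|\arg t-\theta|<\sigma\},\qquad V'=\{|\arg t-\theta|<\sigma/2\}.$$
For $t\in V'$ we have $\operatorname{dist}(t,\partial V)\ge\sigma|t|/3$. Let $r(z)$ be the distance from $z$ to the nearest root.

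**LEMMA 4.1** *There are a root $\alpha_V$ and a number $b\ge0$ with the following properties.*

*(i) For $t\in V'$, put $z=\psi(t)$ and $\rho=\min\{\sigma|t|/3,\ \pi/b\}$, where $\pi/0=\infty$. Then*
$$|f'(z)|\le\frac4\rho,\qquad\frac\rho4\le\frac{r(z)}{|f(z)|}\le ed\,|t|. \tag{4.1}$$

*(ii) $\psi(t)\to\alpha_V$ as $t\to\infty$ in $V'$.*

*(iii) If $t\in V'$ and $b\sigma|t|\ge33$, then (1.2) converges to $\alpha_V$ from $\psi(t)$, for every $k$.*

**Proof.** On $U(z,r(z)/d)$ we have $|f|\le e|f(z)|$. The trajectory from $z$ back to infinity leaves this disk in time less than $|t|$. This proves the last inequality in (4.1). The other two follow from (2.1) once $\psi$ is known to be univalent on $U(t,\rho)$, because $\psi''/\psi'=-f'(\psi)$ and $\psi$ omits the roots.

*Case 1: $\psi$ is injective on $V$.* Take $b=0$. Then (i) holds and (iii) is vacuous. Since $r(z)^d\le|f(z)|$, (4.1) gives $|f(z)|^{1-1/d}\le4/\rho$. So $f(\psi(t))\to0$ as $t\to\infty$ in $V'$. By connectedness, $\psi(t)$ tends to a single root.

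*Case 2: $\psi(t_1)=\psi(t_2)$ for some $t_1\ne t_2$ in $V$.* Then $\psi([t_1,t_2])$ is a closed trajectory. Let $P$ be its least period in the direction of $t_2-t_1$.

The tangent of this Jordan curve is a constant multiple of $f$, and it turns once. By the argument principle, the curve encloses exactly one root $\alpha$, and this root is simple. With $a=f'(\alpha)$, the residue theorem gives $P=\pm2\pi i/a$.

The function $\exp(a\int dz/f)$ has constant modulus on the curve and a single zero inside it. It therefore maps a neighborhood of the closed interior conformally onto a neighborhood of a closed disk. Its inverse is the function $\Psi$ of Lemma 2.3, up to a scaling of the variable. So the curve lies in $\Psi(U(0,1))$.

By the identity theorem, $\psi(t+P)=\psi(t)$ on the convex set $V\cap(V-P)$. By homotopy, all the resulting closed trajectories enclose $\alpha$. Hence they all lie in $\Psi(U(0,1))$.

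Let $\Delta=\operatorname{dist}(t,\partial V)>|P|$. For $t'\in U(t,\Delta-|P|)$, the number
$$\Psi^{-1}(\psi(t'))=\Psi^{-1}(\psi(t))\,e^{-a(t'-t)}$$
has modulus less than $1$. Therefore
$$|\Psi^{-1}(\psi(t))|\le e^{2\pi-|a|\Delta}.$$
With $b=|a|$ and $\alpha_V=\alpha$, this proves (ii). It also proves (iii), by Lemma 2.3(b), since $e^{2\pi-11}<1/100$.

By (ii), $\alpha$ does not depend on the pair $t_1,t_2$. So every such pair differs by a nonzero integer multiple of $2\pi i/a$. Hence $\psi$ is univalent on $U(t,\rho)$, and (i) follows. □

Put $D_0=C_1d\log(d/\sigma)$, where $C_1$ is a sufficiently large absolute constant. The constants in Lemmas 4.2 and 4.3 do not change when $C_1$ is increased.

**LEMMA 4.2** *There is a nonempty set $\mathcal B\subset\mathbb R$ of at most $d^2$ points, containing $-\log b$ if $b>0$, with the following property. Suppose that*
$$t_0\in V',\qquad b|t_0|<1,\qquad D:=\operatorname{dist}(\log|t_0|,\mathcal B)\ge D_0. \tag{4.2}$$
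*Then there is $\kappa\in[1,2]$ such that*
$$|tf'(\psi(t))-\kappa|\le e^{-D/(8d)}\qquad\text{for all }t\in V'\text{ with }\big|\log|t/t_0|\big|\le D/4.$$

**Proof.** For a root $\beta$, put
$$F_\beta(s)=\prod_{\beta'}\max\{s,|\beta-\beta'|\},$$
where $\beta'$ runs over the $m$ roots that remain after one copy of $\beta$ is removed. The function $\log F_\beta$ is $m$-Lipschitz in $\log s$. Let $\mathcal B$ consist of $0$, of $-\log b$ if $b>0$, and of the numbers $-\log F_\beta(|\beta-\gamma|)$ for distinct roots $\beta,\gamma$.

Let $t\in V'$ with $|\log|t/t_0||\le D/2$. Then $b|t|<1$, so $\rho=\sigma|t|/3$. Put $z=\psi(t)$, let $\beta$ be a root nearest to $z$, and put $r=|z-\beta|$. Each $|z-\beta'|$ is within a factor $2$ of $\max\{r,|\beta-\beta'|\}$. Hence (4.1) gives
$$\big|\log|t|+\log F_\beta(r)\big|\le K:=m\log2+\log(12d/\sigma).$$
For each root $\gamma\ne\beta$, it follows that
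$$\frac D2\le\operatorname{dist}(\log|t|,\mathcal B)\le K+m\Big|\log\frac r{|\beta-\gamma|}\Big|.$$

We may assume $D_0\ge4K$. Put $\eta=e^{-D/(4d)}$. Then every root is either within $\eta r$ of $\beta$, or at distance at least $r/\eta$ from it. Let $\ell\ge1$ count the roots of the first kind, with multiplicity. Then
$$(z-\beta)\frac{f'(z)}{f(z)}=\ell+O(d\eta),\qquad(z-\beta)^2\sum_\gamma\frac1{(z-\gamma)^2}=\ell+O(d\eta).$$
For $Q(t)=1/f'(\psi(t))$, these relations and (4.1) give
$$Q'=\frac{ff''}{f'^2}=1-\frac1\ell+O(d\eta),\qquad\frac{\sigma|t|}{12}\le|Q|\le2ed\,|t|. \tag{4.3}$$

For large $C_1$, the error term in (4.3) is less than $1/(2d^2)$. Since $Q'$ is continuous, $\ell$ is the same for all the $t$ under consideration.

If $|\log|t/t_0||\le D/4$, integrate $Q'$ from $e^{-D/4}t$ to $t$. This gives
$$Q(t)/t=1-1/\ell+O(d\eta).$$
For large $C_1$, the lower bound in (4.3) excludes $\ell=1$. Taking $\kappa=\ell/(\ell-1)$, we obtain $|tf'(\psi(t))-\kappa|\le Cd\eta\le\eta^{1/2}$. □

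**LEMMA 4.3** *Assume (4.2) and $|\arg t_0-\theta|<\sigma/4$. Then the iterates (1.3) from $v_0=\psi(t_0)$ satisfy $v_i=\psi(t_i)$, where $t_i\in V'$ and*
$$\frac{i+1}5\le\Big|\frac{t_i}{t_0}\Big|\le8(i+1),\qquad\Big|\arg\frac{t_i}{t_0}\Big|\le Ce^{-D/(8d)}\qquad(i\ge0).$$

**Proof.** Put $\tau=1/f'(v_0)$, $\xi_0=t_0/\tau$, $\omega=\sigma/8$ and $\varepsilon=2e^{-D/(8d)}$. For large $C_1$, Lemma 4.2 gives (a1), (a4) and $\tau W\subset V'$. It also gives (a3) for $1/2<|\xi|\le e^{D/5}$.

For larger $|\xi|$, use (4.1) and the inequality $b|t_0|\le e^{-D}$:
$$|g(\xi)-\kappa/\xi|\le\frac{14}{\sigma|\xi|}+\frac4\pi b|\tau|\le\frac{14}\sigma e^{-D/5}+2e^{-D}\le\varepsilon.$$
Lemma 3.1 now applies, with $t_i=\tau\xi_i$. □

We can now prove the main result.

**THEOREM 4.4** *There is an absolute constant $C$ with the following property. For every complex polynomial $f$ of degree $d\ge2$ and every $k\ge2$, there is a Borel set $E\subset\mathbb C$ with*
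$$\operatorname{dens}E\le\frac{Cd^4}{\log k} \tag{4.4}$$
*such that:*

*(i) method (1.2) is well defined and converges to a root of $f$ from every $u_0\notin E$;*

*(ii) for every root $\alpha$ there is an open sector with vertex $0$ and opening $\pi/(d-1)$ in which every $u_0\notin E$ converges to $\alpha$.*

**Proof.** An affine map changes a sector with vertex $0$ into another such sector, up to a set of density zero. We may therefore assume $f\in\mathcal P_d$. We may also assume $\log k\ge6$, since otherwise $E=\mathbb C$ will do.

*Step 1. The map in logarithmic time.* Fix a sector $V$ as above. Write $w=\log t$ and $D(w)=\operatorname{dist}(\operatorname{Re}w,\mathcal B)$. On the open set
$$\{|\operatorname{Im}w-\theta|<\sigma/4,\ \ D(w)>D_0,\ \ be^{\operatorname{Re}w}<1\},$$
define $G(w)=\log t_k$, where $t_k$ is given by Lemma 4.3 with $t_0=e^w$. Then
$$\psi(e^{G(w)})=S_k(\psi(e^w)).$$
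Lifts of paths depend continuously on parameters and $\psi'\neq0$, so $G$ is holomorphic. By Lemma 4.3,
$$|\operatorname{Re}(G(w)-w)-\log k|\le3,\qquad|\operatorname{Im}(G(w)-w)|\le Ce^{-D(w)/(8d)}. \tag{4.5}$$

Let
$$\Gamma=\{|\operatorname{Im}w-\theta|<\sigma/8,\ \ D(w)>D_0+1,\ \ be^{\operatorname{Re}w}<1\}.$$
For $w\in\Gamma$, apply the gradient estimate for harmonic functions to $\operatorname{Im}(G(w)-w)$ on $U(w,\sigma/8)$. It gives
$$|G'(w)-1|\le C\sigma^{-1}e^{-D(w)/(8d)}. \tag{4.6}$$

Consider an orbit $w_j=G^j(w_0)$ with $w_0,\dots,w_{n-1}\in\Gamma$. Its real parts increase by at least $1$ at each step. Hence
$$\sum_{j<n}e^{-D(w_j)/(8d)}\le2d^2\sum_{j\ge0}e^{-(D_0+j)/(8d)}\le Cd^3(\sigma/d)^{C_1/8}.$$
As $\sigma/d\le1/2$, we can fix $C_1$ so that the right side is at most any prescribed absolute multiple of $\sigma$. By (4.5) and (4.6), we can thus arrange that
$$|\operatorname{Im}(w_n-w_0)|<\frac\sigma{16},\qquad\sum_{j<n}|G'(w_j)-1|\le\frac12.$$
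In particular,
$$\tfrac12\le|(G^n)'(w_0)|\le2. \tag{4.7}$$
These bounds do not depend on the length $n$ of the orbit.

The map $G$ is injective on $\Gamma$. Indeed, each component of $\Gamma$ is convex, and $\operatorname{Re}G'>0$ on it. Different components are at horizontal distance greater than $2D_0>6$, so their images are disjoint by (4.5).

*Step 2. Exceptional points in one strip.* Put
$$Z=\{|\operatorname{Im}w-\theta|<\sigma/8,\ \ D(w)\le D_0+1\}.$$
This set is bounded, and
$$\operatorname{area}Z\le C\sigma d^3\log(d/\sigma).$$

Start from a point $w_0$ with $|\operatorname{Im}w_0-\theta|<\sigma/16$ and $\operatorname{Re}w_0<\min\mathcal B-D_0-1$. Then $w_0\in\Gamma$. By Step 1, the orbit satisfies $|\operatorname{Im}w-\theta|<\sigma/8$ up to and including its first exit from $\Gamma$. There are three possibilities.

- The orbit never leaves $\Gamma$. Then $\operatorname{Re}w_n\to\infty$, and $u_n=\psi(e^{w_n})\to\alpha_V$ by Lemma 4.1(ii).
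- It first leaves $\Gamma$ at a point $w_n\notin Z$. Then $b>0$ and $b\sigma|e^{w_n}|\ge\sigma e^{D_0}\ge33$. So (1.2) converges to $\alpha_V$ by Lemma 4.1(iii).
- It first leaves $\Gamma$ at a point of $Z$. We call such a $w_0$ exceptional.

Let $X_n$ be the set of exceptional points with $\operatorname{Re}w_0>-L$ that leave $\Gamma$ at time $n$. By injectivity and (4.7), $\operatorname{area}X_n\le4\operatorname{area}Z$. By (4.5), $X_n$ is empty unless $n\le2(L+L_0)/\log k$, where $L_0$ depends only on $f$ and $V$. Therefore
$$\limsup_{L\to\infty}\frac1L\operatorname{area}\bigcup_nX_n\le\frac{C\sigma d^3\log(d/\sigma)}{\log k}. \tag{4.8}$$

*Step 3. Summation over directions.* Put $\sigma(\theta)=\min\{1,\operatorname{dist}(\theta,\Theta)\}$. By Lemma 2.2, the set $\{\sigma(\theta)<s\}$ has measure at most $2^{d+1}s$ in each period, for $0<s\le1$. It follows that
$$\int_0^{2\pi}\log\frac{2d}{\sigma(\theta)}\,d\theta\le Cd. \tag{4.9}$$

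Fix $\sigma_0>0$. Cover the compact set $\{\theta\in[0,2\pi m]:\sigma(\theta)\ge\sigma_0\}$ by finitely many intervals
$$J_j=(\theta_j-\sigma_j/16,\ \theta_j+\sigma_j/16),\qquad\sigma_j=\sigma(\theta_j),$$
so that no point lies in more than two of them. On $J_j$ we have $\sigma(\theta)\le2\sigma_j$. Hence (4.9) gives
$$\sum_j\sigma_j\log\frac d{\sigma_j}\le8\sum_j\int_{J_j}\log\frac{2d}{\sigma(\theta)}\,d\theta\le Cmd. \tag{4.10}$$

Call $x$ *good* if $|x|\ge3$, $\vartheta(x)\notin\Theta$, and method (1.2) converges from $x$ to the root $\lim_{s\to\infty}\psi(se^{i\vartheta(x)})$. This limit exists by Lemma 4.1(ii). Let $E_0$ be the Borel set of points that are not good.

Near infinity,
$$\log T(x)=-m\log x-\log m+o(1),$$
and its derivative with respect to $\log x$ tends to $-m$. Thus $\operatorname{dens}E_0$ is the upper limit, as $L\to\infty$, of the proportion of the rectangle
$$-L<\operatorname{Re}w<0,\qquad0\le\operatorname{Im}w\le2\pi m$$
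that corresponds to $E_0$. By (2.4), Step 2, (4.8) and (4.10),
$$\operatorname{dens}E_0\le\frac{Cd^4}{\log k}+2^{d}\sigma_0.$$
Letting $\sigma_0\to0$ gives (4.4) for $E_0$.

Finally, by (2.7), a good point $x$ with $|\vartheta(x)-\theta_\alpha|<\pi/2$ converges to $\alpha$. The set defined by this inequality differs from the sector $|\arg x+\theta_\alpha/m|<\pi/(2m)$ by a set of density zero. Adding these finitely many sets to $E_0$ gives $E$. □

**REMARK 4.5** (a) Choose $\log|x|$ uniformly in $[0,\log R]$ and $\arg x$ uniformly, and start (1.2) at the $2d-1$ points $xe^{2\pi ij/(2d-1)}$. Each sector in (ii) contains one of them. So these orbits find all roots with probability at least $1-Cd^5/\log k-o(1)$ as $R\to\infty$.

(b) By Lemmas 4.1(ii) and 4.3, the chord method converges to a root outside a set of density zero.

(c) Friedman [11] proved positive lower bounds for the size of the convergence set for a class of purely iterative methods. Small exceptional sets are known for Newton's method on a fixed polynomial when the damping factor tends to zero [10], but damping reduces the order to one. In Theorem 4.4 the order tends to infinity, and the bound is uniform in $f$. For $k=2$, the shape of the immediate basins has been studied for special families in [5, 6].

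(d) The bound (4.4) is informative only when $\log k>Cd^4$, and our constant $C$ is very large. We do not claim that the power $d^4$ is optimal, or that the density is monotone in $k$.

## 5 Examples

The two examples show that the rate in Theorem 4.4 and the number of points in Theorem 3.2 cannot be improved.

**EXAMPLE 5.1** *For the polynomial (1.4) and all sufficiently large $k$, the starting points from which (1.2) does not converge to a root have density at least $c/\log k$.*

This polynomial is a classical example of an attracting cycle for Newton's method. Let $N=U(1,s)\cup U(-1,s)$. If $u\in N$ and $v\in U(\pm1,s)$, the values listed after (1.4) give
$$v-f(v)/f'(u)=\mp1+O(s^2).$$
So for a small fixed $s$, the set $N$ is mapped into itself by every $S_k$, and its closure contains no root.

Replace $f$ by $f(2x)/96\in\mathcal P_5$, and $N$ by $N/2$. Since $f>0$ on $(0,\infty)$, the function $\psi$ decreases from $+\infty$ to $0$ along the ray $\arg t=0$. This direction is therefore regular. By Lemma 2.2, so are all directions in some interval $(-\sigma,\sigma)$. Choose a real $w_*$ with $\psi(e^{w_*})=1/2$. Choose $0<\varepsilon<\sigma/16$ with $\psi(e^w)\in N$ on $U(w_*,2\varepsilon)$. These choices do not depend on $k$.

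The map $G$ from the proof of Theorem 4.4 is real on the real axis. For large $k$, (4.5) and the intermediate value theorem give real points $w_{-1},w_{-2},\dots$ with
$$G(w_{-1})=w_*,\qquad G(w_{-n-1})=w_{-n}.$$
Their spacing is within $3$ of $\log k$, and the disks $U(w_{-n},2\varepsilon)$ lie in $\Gamma$. By (4.7) and induction, $G^n$ maps $U(w_{-n},\varepsilon)$ into $U(w_*,2\varepsilon)$.

Thus (1.2) fails on a sequence of disjoint disks in the $w$-plane, of fixed area and with spacing at most $\log k+3$. This proves the claim.

**EXAMPLE 5.2** *Let $d\ge2$. For every set of at most $2d-2$ points there is an $f\in\mathcal P_d$ with a simple root to which method (1.3) converges from none of these points.*

We may assume that the set consists of $2m$ distinct points $x_j$. Choose $p\in U(0,1/2)$, different from all of them, such that $((x_1-p)/(x_2-p))^{2m}$ is not real. The directions from $p$ to the points are then not equally spaced, so they leave a gap longer than $\pi/m$. Hence there is an angle $\varphi$ such that the principal arguments $\varphi_j$ of $(x_j-p)e^{-i\varphi}$ satisfy
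$$|\varphi_j|>\frac\pi{2m},\qquad m\varphi_j\notin\frac\pi2+\pi\mathbb Z.$$

For small $s>0$, consider the polynomial $(x-p)^m(x-p-se^{i\varphi})\in\mathcal P_d$ and its root $p+se^{i\varphi}$. After an affine change of variable, the polynomial becomes $f(z)=z^m(z-1)$, the root becomes $1$, and the starting points become $(x_j-p)e^{-i\varphi}/s$.

For this $f$, the set in Lemma 2.2 is $\Theta=\pi/2+\pi\mathbb Z$. Fix $j$, put $\theta=-m\varphi_j$, and take a sector $V$ about $\theta$ that contains no direction of $\Theta$. For small $s$, Lemma 4.3 shows that the iterates from the $j$-th point are $\psi(t_i)$, with $t_i\to\infty$ in $V$.

Suppose that they converge to $1$. Near infinity, $T(z)=\sum_{l\ge m}z^{-l}/l$. Hence $e^{-T}$ extends to the function
$$\Phi(z)=\Big(1-\frac1z\Big)\exp\sum_{l=1}^{m-1}\frac{z^{-l}}l,$$
which is holomorphic on $\mathbb C\setminus\{0\}$ and has a simple zero at $1$. We have $\Phi(\psi(t))=e^{-t}$ on $V$. Therefore $\operatorname{Re}t_i\to+\infty$, and $V$, as a subset of the plane, lies in the right half-plane. Moreover, $\psi(t)=\Phi^{-1}(e^{-t})$ near $t_i$ for large $i$, where $\Phi^{-1}$ is the local inverse at $1$.

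Let $\psi_0$ be the branch of $\psi$ on $|\arg t|<\pi/2$. It tends to $1$ along the positive axis, so it too equals $\Phi^{-1}(e^{-t})$ for large $\operatorname{Re}t$. The two branches therefore coincide on $V$. Letting $t\to0$ gives $|\varphi_j|<\pi/(2m)$, a contradiction.

Thus, for small $s$, none of the points finds the root.

## 6 Conclusion

For complex polynomials in one variable, raising the order by freezing the derivative does not force a small convergence region. In each fixed degree, the logarithmic density of the failing starting points is $O(1/\log k)$, uniformly in the polynomial, and this rate is attained in degree five. In the limit $k=\infty$, exactly $2d-1$ universal starting points are needed for the class $\mathcal P_d$. The center condition (2.6), which every root satisfies on a region reaching infinity, also yields a geometrically convergent variant with $4d$ starting points. The optimal dependence on $d$ in (4.4) remains open.
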